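# How Much Asymmetry Makes Lifted Inference Hard? A Dichotomy for Probabilities Given by Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Weighted First-Order Model Counting (WFOMC) when every individual carries a fixed number of numerical attributes, and the probability of a binary tuple is a fixed rational function of the attributes of its two arguments. This setting lies between symmetric and asymmetric WFOMC, and includes low-rank and Rasch models. First, we give a lifted algorithm that applies when certain cross-ratios, determined by the query and the function, factor. Second, we prove a dichotomy: for every Type-1 query and every rational function, either this algorithm runs in PTIME or the problem is #P-hard, even with attributes of logarithmic length. Third, we deduce that probability matrices of rank two are as hard as arbitrary ones for Type-1 queries, and that the conjunctive query $R(x),S(x,y),T(y)$ is #P-hard already at rank one. Finally, we show that the query S4, which is tractable for symmetric weights and whose asymmetric complexity was left open by Gribkoff, Van den Broeck and Suciu, is #P-hard for every non-constant rational function.

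## 1 INTRODUCTION

WFOMC asks for the probability that a first-order sentence holds when its ground atoms are independent random variables. It is usually studied in one of two forms. In the *symmetric* form, all tuples of a relation share one probability, and every two-variable sentence is tractable (Van den Broeck, 2011; Beame et al., 2015). In the *asymmetric* form, each tuple has its own probability, and very simple sentences are #P-hard (Dalvi and Suciu, 2012).

Gribkoff, Van den Broeck and Suciu (2014) examined this gap. They proved an asymmetric dichotomy for a class of two-variable CNF sentences with negation, called Type-1 queries. They also found a four-variable clause, now known as S4, that has a polynomial-time recurrence in the symmetric case, and they left its asymmetric complexity open.

Their hardness proof writes an arbitrary graph into the $n^2$ probabilities of a binary relation. Statistical models rarely have that freedom. The chance that a student solves an exercise is typically computed from one number for the student and one for the exercise. Such a database has no symmetries, but it has only $O(n)$ parameters, and there is no evident place in it to write a graph. We ask: *for which queries, and which ways of computing probabilities from attributes, is inference tractable?*

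We call the function from attributes to probabilities a *kernel*. Our first contribution, in Section 3, is an algorithm for pairs of a Type-1 query and a rational kernel. Our main contribution, in Section 4, is that the algorithm is complete: every pair that it rejects is #P-hard. The reduction uses the attributes of one domain to name the vertices of a graph, and stores the edges in the *multiplicities* with which attributes occur in the other domain.

As our third contribution, Section 5 classifies the Type-1 queries under several standard kernels. Lastly, Section 6 shows that S4 is tractable only for constant kernels, unless $\mathrm{FP}=\#\mathrm{P}$. It is #P-hard even when $\Pr(S(x,y))$ depends on $x$ alone, although every Type-1 query is tractable in that case.

## 2 BACKGROUND

### 2.1 TYPE-1 QUERIES

There are two non-empty domains, the *rows* $[m]$ and the *columns* $[n]$. The variable $x$ ranges over rows and $y$ over columns. A *Type-1 query* is a sentence $Q=\forall x\forall y\,\varphi$, where $\varphi$ is a CNF over atoms $R_h(x)$, $T_h(y)$, $S_h(x,y)$ and their negations.

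A *row type* $s$ is a 0/1 vector of truth values for the $R_h$. A *column type* $t$ is such a vector for the $T_h$. Let $f_{st}$ be the probability that $\varphi$ holds once the unary atoms are set to $s$ and $t$. It is a multilinear integer polynomial in the probabilities of the atoms $S_h(x,y)$. Conditioning on all types gives

$$\Pr(Q)=\sum_{\sigma,\tau}\ \prod_i\pi_i(\sigma_i)\prod_j\pi'_j(\tau_j)\prod_{i,j}f_{\sigma_i\tau_j}(\mathbf p_{ij}).\tag{1}$$

Here $\sigma,\tau$ assign types to rows and columns, $\pi_i,\pi'_j$ are the type distributions, and $\mathbf p_{ij}$ lists the probabilities of the atoms $S_h(i,j)$.

### 2.2 KERNELS

**Definition 2.1.** A *kernel* $K$ consists of non-empty open boxes $U,V\subseteq\mathbb R^d$ and, for each binary symbol $S_h$, a quotient $p_h(a,b)$ of integer polynomials. On $U\times V$, the denominator must not vanish and $p_h$ must take values in $[0,1]$.

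The problem $\mathrm{WFOMC}(Q,K)$ has the following input:

- a rational attribute vector $a_i\in U$ for each row, and $b_j\in V$ for each column;
- a rational probability for each ground unary atom.

We set $\Pr(S_h(i,j))=p_h(a_i,b_j)$, and the output is $\Pr(Q)$. The pair $(Q,K)$ is fixed. Hardness refers to polynomial-time Turing reductions. A rational number is *small* if its numerator and denominator are bounded by a polynomial in $m+n$.

In the following examples, each binary symbol has its own pair of coordinates, denoted $a,b$.

| Kernel | $p(a,b)$ | Range of $a,b$ |
|---|---|---|
| row | $a$ | $(0,1)$ |
| rank one | $ab$ | $(0,1)$ |
| Rasch | $ab/(1+ab)$ | $(0,\infty)$ |
| additive (rank two) | $(a+b)/2$ | $(0,1)$ |

The Bradley–Terry kernel $a/(a+b)$ is the Rasch kernel with $b$ replaced by $1/b$.

## 3 ALGORITHM

### 3.1 DEFINITIONS

Let $\psi$ be the product of the denominators of the $p_h$. Then

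$$F_{st}(a,b)=\psi(a,b)\,f_{st}(p_1(a,b),p_2(a,b),\dots)$$

is an integer polynomial. Whenever the four polynomials below are all non-zero, we define the *cross-ratio*

$$\rho(s,s';t,t')=\frac{F_{st}\,F_{s't'}}{F_{st'}\,F_{s't}}.$$

**Definition 3.1.** A rational function is *separable* if it equals $g(a)h(b)$ for rational functions $g,h$. The pair $(Q,K)$ is *separable* if all its cross-ratios are.

This is decidable, because a non-zero $\rho$ is separable exactly when

$$\rho(a,b)\,\rho(a',b')=\rho(a,b')\,\rho(a',b)\quad\text{identically.}\tag{2}$$

### 3.2 ALGORITHM DESCRIPTION

The algorithm fails if $(Q,K)$ is not separable. Otherwise it evaluates (1) with $F$ in place of $f$, and divides by $\prod_{i,j}\psi(a_i,b_j)$. It groups the terms by the numbers $m_s$ of rows and $n_t$ of columns of each type. For each such profile, it proceeds as follows.

1. Let $A=\{s:m_s>0\}$ and $B=\{t:n_t>0\}$. If $F_{st}\equiv0$ for some $(s,t)\in A\times B$, the profile contributes $0$.
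2. Choose $s_0\in A$ and $t_0\in B$. For $(s,t)\in A\times B$, write $\rho(s_0,s;t_0,t)=g_{st}(a)h_{st}(b)$.
3. Compute
$$\alpha_i(s)=\prod_jF_{st_0}(a_i,b_j)\prod_{t\in B} g_{st}(a_i)^{n_t},\qquad \beta_j(t)=\prod_iF_{s_0t}(a_i,b_j)\prod_{s\in A} h_{st}(b_j)^{m_s}.$$
4. Multiply the coefficient of $\prod_s z_s^{m_s}$ in $\prod_i\sum_{s\in A}\pi_i(s)\alpha_i(s)z_s$ by the coefficient of $\prod_t z_t^{n_t}$ in $\prod_j\sum_{t\in B}\pi'_j(t)\beta_j(t)z_t$. Divide by $\prod_{i,j}F_{s_0t_0}(a_i,b_j)$.

**Theorem 3.2.** *If $(Q,K)$ is separable, then $\mathrm{WFOMC}(Q,K)$ is in PTIME.*

*Proof.* By Step 2, $F_{st}=F_{st_0}F_{s_0t}\,g_{st}h_{st}/F_{s_0t_0}$. So for $\sigma,\tau$ with the given profile,

$$\prod_{i,j}F_{\sigma_i\tau_j}(a_i,b_j)=\frac{\prod_i\alpha_i(\sigma_i)\prod_j\beta_j(\tau_j)}{\prod_{i,j}F_{s_0t_0}(a_i,b_j)},$$

which justifies Step 4. The number of types is constant. Hence there are polynomially many profiles, and the products in Step 4 have polynomially many monomials.

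It remains to avoid division by zero. Fix a point $(a^*,b^*)$ at which none of the finitely many divisors used by the algorithm vanishes. Replace $a_i$ by $(1-\delta)a_i+\delta a^*$ and $b_j$ by $(1-\delta)b_j+\delta b^*$. The sum becomes a polynomial in $\delta$ of degree $O(mn)$, and only $O(mn)$ values of $\delta$ cause a division by zero. We interpolate from other values and set $\delta=0$. ∎

## 4 MAIN COMPLEXITY RESULT

The result that we refine is the following: every Type-1 query is either in PTIME or #P-hard when all tuple probabilities are arbitrary (Gribkoff et al., 2014, Theorem 4.2). We classify the query and the source of its probabilities together.

**Theorem 4.1.** *Let $Q$ be a Type-1 query and $K$ a kernel. If $(Q,K)$ is separable, then $\mathrm{WFOMC}(Q,K)$ is in PTIME. Otherwise it is #P-hard, even when all attributes and unary probabilities are small.*

The hard instances thus have $O(\log(m+n))$ bits of information per individual. The proof is in Section 7, with one algebraic lemma in Appendix A.1. It does not use the earlier dichotomy.

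## 5 PROPERTIES OF THE DICHOTOMY

In this section, $r$ denotes a cross-ratio of the polynomials $f_{st}$, viewed as a function of the probabilities $p_h$. It is positive on the open unit cube.

### 5.1 RANK TWO IS AS HARD AS THE GENERAL CASE

**Corollary 5.1.** *Every Type-1 query is either in PTIME for arbitrary tuple probabilities, or #P-hard on databases in which the probability matrix of each binary relation has rank at most two.*

*Proof.* Use the additive kernel. If the pair is not separable, apply Theorem 4.1. Otherwise each $\log r((a+b)/2)$ is a function of $a$ plus a function of $b$, so all second derivatives of $\log r$ vanish. A rational function with an affine logarithm is constant.

When every $r$ is constant, the algorithm of Section 3 works for arbitrary probabilities. Use $f_{st}(\mathbf p_{ij})$ for $F_{st}(a_i,b_j)$, take $g_{st}=r$ and $h_{st}=1$, and perturb all probabilities towards $1/2$. ∎

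### 5.2 DIFFERENT KERNELS HAVE DIFFERENT EASY QUERIES

Under the row kernel, every cross-ratio is a function of $a$, so every Type-1 query is tractable.

For the rank-one kernel, repeat the calculation above in the coordinates $\log p_h$. The pair is separable exactly when each $r$ is a constant times a monomial in the $p_h$, with negative exponents allowed. For the Rasch kernel, the same holds with the odds $p_h/(1-p_h)$ in place of the $p_h$. The two tractable classes are incomparable:

| Query | $r$ | row | rank one | Rasch | additive |
|---|---|---|---|---|---|
| $\neg R\vee S\vee\neg T$ | $p$ | PTIME | PTIME | hard | hard |
| $S\Leftrightarrow(R\wedge T)$ | $p/(1-p)$ | PTIME | hard | PTIME | hard |
| $\neg R\vee\neg S\vee\neg T$ | $1-p$ | PTIME | hard | hard | hard |
| S4 (Section 6.1) | n/a | hard | hard | hard | hard |

The third query is the negation of the standard unsafe conjunctive query.

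**Corollary 5.2.** *Computing the probability of $\exists x\exists y\,(R(x)\wedge S(x,y)\wedge T(y))$ is #P-hard even when $\Pr(S(i,j))=a_ib_j$.*

## 6 EXTENSIONS AND LIMITATIONS

### 6.1 THE QUERY S4

Consider the universally quantified clause

$$Q_{S4}=S(x_1,y_1)\vee\neg S(x_1,y_2)\vee\neg S(x_2,y_1)\vee S(x_2,y_2).$$

It states that the sets $\{j:S(i,j)\}$, for $i\in[m]$, form a chain under inclusion. It is in PTIME when all tuples have the same probability (Gribkoff et al., 2014, Theorem 6.1; Beame et al., 2015, Theorem 3.7). No other kernel shares this property.

**Theorem 6.1.** *$\mathrm{WFOMC}(Q_{S4},K)$ is in PTIME if $K$ is constant, and #P-hard otherwise. For the row kernel it is #P-hard with small attributes.*

The proof is in Appendix A.2. In particular, asymmetric WFOMC for S4 is #P-hard, and it remains so when the columns are fully interchangeable.

### 6.2 LIMITS OF THE CRITERION

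Separability is not the right criterion when both variables range over one domain. Let $S$ be an undirected random graph with edge probabilities $((a_i-a_j)/(a_i+a_j))^2$, where $a_i>0$. Let $R(i)$ have odds $u_i$. The probability that $R$ is a clique of $S$, multiplied by $\prod_i(1+u_i)$, is

$$\sum_{I}\prod_{i\in I}u_i\prod_{\substack{i,j\in I\\ i<j}}\Big(\frac{a_i-a_j}{a_i+a_j}\Big)^2=\det\Big(\mathrm{Id}+\Big[\frac{2a_iu_i}{a_i+a_j}\Big]_{i,j}\Big).$$

This follows from Cauchy's determinant, and is the soliton formula of Hirota (1971). The kernel is not separable, yet the problem is in PTIME.

Our results concern exact computation and rational kernels. The hardness in Theorem 4.1 also uses the freedom to choose unary probabilities. We do not classify the case where these are fixed.

## 7 PROOF OF THEOREM 4.1

Assume that $(Q,K)$ is not separable. We reduce from counting the independent sets of a graph $G$ on $[m]$, which is #P-hard (Provan and Ball, 1983). Let $e(I)$ be the number of edges inside $I\subseteq[m]$. It suffices to compute the moments

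$$\sum_I e(I)^h,\qquad 0\le h\le m^2,$$

because a Vandermonde system then yields the number of sets with $e(I)=0$.

The query of Corollary 5.2 shows the idea. If $I$ is the set of rows satisfying $R$, then a column with attribute $b$ depends on $I$ only through $X_I(b)=\prod_{i\in I}(1-a_ib)$. The series $(\log X_I)^2$ is a quadratic form in the indicator vector of $I$. Its coefficients are linearly independent power series, so some linear functional maps it to $e(I)$. We apply that functional by choosing how often each column occurs.

### 7.1 TWO TOOLS

Write $u_i$ and $v_j$ for the vectors of odds of the unary atoms. Up to a known non-zero factor, $\Pr(Q)$ equals the polynomial

$$Z=\sum_{\sigma,\tau}\prod_iu_i^{\sigma_i}\prod_jv_j^{\tau_j}\prod_{i,j}F_{\sigma_i\tau_j}(a_i,b_j).\tag{3}$$

**Lemma 7.1.** *Let $Z$ have polynomial degree. Suppose an oracle evaluates $Z$ at small points whose coordinates lie in fixed open intervals. Then we can evaluate $Z$ at every small rational point.*

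*Proof.* Fix a rational number in each interval, giving a point $\omega_0$. Given a small point $\omega$, consider $\omega_0+\delta(\omega-\omega_0)$ for $\delta=j/H$ and $0\le j\le\deg Z$. For a large enough polynomial $H$, these points are small and lie in the intervals. Interpolate in $\delta$ and set $\delta=1$. ∎

We may therefore substitute Laurent polynomials of bounded degree, with small coefficients and in a bounded number of indeterminates, and extract any coefficient by interpolation.

The second tool uses the fact that, modulo a prime, multiplicities can play the role of arbitrary coefficients.

**Lemma 7.2.** *Let $c_I$ be integers and let $P_I(w)$ be integer polynomials of degree at most $\Delta$ in one or two variables, where $I$ ranges over a finite set. Suppose an oracle evaluates*

$$Z(w_1,\dots,w_L)=\sum_Ic_I\prod_{j=1}^LP_I(w_j)$$

*on lists of integer points. Let $D\ge1$ and $h\ge0$. Let $q>D(h+1)$ be a prime dividing no $P_I(0)$, and write*

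$$\log\big(P_I(w)/P_I(0)\big)=\sum_{k\neq0}\ell_k(I)\,w^k.$$

*Given rationals $\alpha_k$ for $1\le|k|\le D$, with denominators prime to $q$, we can compute the polynomial*

$$M_h(\varepsilon)=\sum_Ic_I\Big(\sum_k\alpha_k\,\ell_k(I)\,\varepsilon^k\Big)^h \bmod q$$

*in polynomial time. The number of calls, the lengths of the lists and the coordinates are polynomial in $q$ and $\Delta$.*

*Proof.* We treat two variables; one variable is the same. Put $N=D(h+1)$ and $\Omega=\{0,\dots,N\}^2$. Set $\alpha_k=0$ where it is undefined. For each $\eta\in\{0,\dots,N\}$, find $\mu_\omega\in\{0,\dots,q-1\}$ with

$$\sum_{\omega\in\Omega}\mu_\omega\,\omega^k\equiv\eta\,\alpha_k\pmod q\qquad\text{for all }k\in\Omega.$$

The matrix is a tensor square of a Vandermonde matrix, and is invertible because $N<q$. Now increase $\mu_{(0,0)}$ until $\sum\mu_\omega$ is a positive multiple of $q-1$. This affects only the equation for $k=0$, which we do not use.

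Form the list with $\mu_\omega$ copies of the point $(\omega_1\varepsilon_1,\omega_2\varepsilon_2)$. On this list $Z$ is a polynomial in $\varepsilon$, which we compute by interpolation over $\mathbb Q$.

Discard all terms of total degree above $N$. The truncated logarithm and exponential have denominators prime to $q$, so their identities hold modulo $q$. By Fermat's theorem $P_I(0)^{\sum\mu_\omega}\equiv1$. Therefore

$$Z\equiv\sum_Ic_I\exp\Big(\sum_{k\ne0}\ell_k(I)\,\varepsilon^k\sum_\omega\mu_\omega\omega^k\Big)\equiv\sum_Ic_I\exp\Big(\eta\sum_k\alpha_k\ell_k(I)\,\varepsilon^k\Big).$$

The right side has degree at most $N$ in $\eta$, so we can interpolate it modulo $q$. The coefficient of $\eta^h$ is $M_h/h!$. The truncation loses nothing, since $\deg M_h\le Dh\le N$. ∎

### 7.2 REDUCTION TO TWO TYPES AND ONE ATTRIBUTE

Take a non-separable cross-ratio, and extend its types to a maximal rectangle $A\times B$ on which no $F_{st}$ is the zero polynomial.

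For $s,s'\in A$, write $s\sim s'$ if $\rho(s,s';t,t')$ is separable for all $t,t'\in B$. This is an equivalence relation, because

$$\rho(s,s'';t,t')=\rho(s,s';t,t')\,\rho(s',s'';t,t').$$

It has at least two classes. Every point of $A$ is a vertex of the 0/1 polytope $\mathrm{conv}(A)$, and the graph of a polytope is connected. So some edge $\{s_0,s_1\}$ joins two classes. With $s_0,s_1$ fixed, the same argument gives an edge $\{t_0,t_1\}$ of $\mathrm{conv}(B)$ such that

$$\rho=\rho(s_0,s_1;t_0,t_1)$$

is not separable. After renaming, some coordinate is $0$ in $s_0$ and $1$ in $s_1$, and likewise for $t_0,t_1$. We abbreviate $F_{s_\iota t_\jmath}$ to $F_{\iota\jmath}$ for $\iota,\jmath\in\{0,1\}$.

Choose integer points $a^*,a^{**},b^*,b^{**}$ at which (2) fails for $\rho$, and such that no $F_{st}$ with $(s,t)\in A\times B$ vanishes at any of the four pairs. This is possible because only the zeros of a non-zero polynomial are excluded. Restrict the attributes to the lines $a^*+a(a^{**}-a^*)$ and $b^*+b(b^{**}-b^*)$. From now on $a$ and $b$ are scalars, $\rho(a,b)$ is not separable, and $F_{st}(0,0)\ne0$ on $A\times B$.

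We now restrict the types in two steps.

1. Add one extra row for each $s\in A$ and one extra column for each $t\in B$, all with attribute $0$. Give their unary atoms odds $z$ where the intended type has a $1$, and odds $0$ elsewhere. The coefficient of the highest possible power of $z$ fixes their types. By maximality of $A\times B$, every surviving term gives the ordinary rows types in $A$ and the ordinary columns types in $B$.

2. Choose an integer vector $\xi$ such that $\langle\xi,s\rangle$ is maximized over $A$ exactly at $s_0$ and $s_1$. Multiply the $h$-th odds of each ordinary row by $\tilde z^{\,\xi_h}$, and treat the columns in the same way. Among the terms surviving Step 1, the highest possible power of $\tilde z$ selects those using only $s_0,s_1,t_0,t_1$.

Apart from these powers of $\tilde z$, give ordinary row $i$ odds $u_i$ in the coordinate distinguishing $s_1$ from $s_0$, and odds $1$ elsewhere. Give ordinary column $j$ odds $v_j$ in the same manner. Put

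$$G_\iota(a)=\prod_{t\in B}F_{s_\iota t}(a,0),\qquad H_\jmath(b)=\prod_{s\in A}F_{st_\jmath}(0,b).$$

Let $I$ be the set of ordinary rows of type $s_1$, and let $I(i)\in\{0,1\}$ be its indicator. After dividing by the constant $\prod_{A\times B}F_{st}(0,0)$, we can evaluate

$$\sum_{I\subseteq[m]}c_I\prod_jP_I(b_j,v_j)\tag{4}$$

at all small integers, where

$$c_I=\prod_{i\in I}u_i\prod_{i=1}^m G_{I(i)}(a_i),$$

$$P_I(b,v)=H_0(b)\prod_{i=1}^mF_{I(i),0}(a_i,b)+v\,H_1(b)\prod_{i=1}^mF_{I(i),1}(a_i,b).$$

### 7.3 COUNTING EDGES WITH LOGARITHMS

**Lemma 7.3.** *In polynomial time we can find positive integers $a_1,\dots,a_m=O(m)$ and $D=O(m^2)$ with the following properties.*

1. *$F_{st}(a_i,0)\ne0$ for all $i$ and all $(s,t)\in A\times B$.*
2. *With $X_i(b)=\rho(a_i,b)/\rho(a_i,0)$ and $\lambda_i=\log X_i$, the series $\lambda_i\lambda_j$ for $i\le j$ are linearly independent modulo $b^{D+1}$.*

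The proof is in Appendix A.1. By Gaussian elimination we find a linear functional $\Lambda$ on $\mathbb Q[[b]]/(b^{D+1})$ such that $\Lambda(1)=0$ and

$$\Lambda(\lambda_i\lambda_j)=\begin{cases}1/2&\text{if }ij\text{ is an edge of }G,\\0&\text{otherwise, including }i=j.\end{cases}$$

Let $X_I=\prod_{i\in I}X_i$. Then $\Lambda((\log X_I)^2)=e(I)$.

Let $\sum_{r=0}^D\gamma_rX^r$ be the Taylor polynomial of degree $D$ of $(\log X)^2$ at $X=1$. Since $b$ divides $X_I-1$ and $\Lambda(1)=0$,

$$e(I)=\sum_{r=1}^D\gamma_r\,\Lambda(X_I^r).\tag{5}$$

### 7.4 COMPUTING THE MOMENTS

Define

$$\theta_I=\prod_{i\in I}\rho(a_i,0),\qquad \kappa(b)=\frac{H_1(b)}{H_0(b)}\prod_{i=1}^m\frac{F_{01}(a_i,b)}{F_{00}(a_i,b)}.$$

The series $\kappa$ is invertible and does not depend on $I$. We have $P_I(b,v)=P_I(b,0)\,(1+v\,\kappa\,\theta_IX_I)$. So for $r\ge1$, the coefficient of $v^r$ in $\log(P_I/P_I(0,0))$ is

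$$\sum_k\ell_{k,r}(I)\,b^k=\frac{(-1)^{r-1}}r\,\kappa^r\,\theta_I^r\,X_I^r.$$

For $0\le k\le D$ and $1\le r\le D$, put $\alpha_{k,r}=(-1)^{r-1}r\gamma_r\,\Lambda(\kappa^{-r}b^k)$. Then

$$\sum_{k=0}^D\alpha_{k,r}\,\ell_{k,r}(I)=\theta_I^r\,\gamma_r\,\Lambda(X_I^r).$$

Fix $h\le m^2$. Call a prime $q>2D(h+1)$ *good* if it divides none of the numbers $F_{st}(0,0)$ and $F_{st}(a_i,0)$ for $(s,t)\in A\times B$, and no denominator of $\Lambda$, $\gamma_r$ or $\alpha_{k,r}$. These numbers have polynomial total length, so only polynomially many primes above the threshold are excluded.

For a good $q$, apply Lemma 7.2 to (4), with degree bound $2D$, and set $\varepsilon_1=1$. We obtain

$$\sum_Ic_I\Big(\sum_{r=1}^D(\theta_I\varepsilon_2)^r\,\gamma_r\Lambda(X_I^r)\Big)^h\bmod q.$$

Its coefficient of $\varepsilon_2^\nu$ has the form $\sum_Ic_I\,\theta_I^\nu\,e_\nu(I)$. Here $e_\nu(I)$ does not depend on the $u_i$, and $\sum_\nu e_\nu(I)=e(I)^h$ by (5).

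We run this computation separately for each $\nu\le hD$, choosing $u_i\in\{1,\dots,q-1\}$ with

$$u_i\equiv\frac{G_0(a_i)}{G_1(a_i)}\,\rho(a_i,0)^{-\nu}\pmod q.$$

Then $c_I\theta_I^\nu\equiv\prod_iG_0(a_i)$, a known unit independent of $I$. Dividing by it and summing over $\nu$ gives $\sum_Ie(I)^h \bmod q$.

This moment is a non-negative integer of polynomial length. We recover it by Chinese remaindering from polynomially many good primes, each of polynomial magnitude. Every oracle call uses small numbers. Together with Theorem 3.2, this proves Theorem 4.1. ∎

## 8 RELATED WORK

The Type-1 class, the query S4 and the use of conditioned polynomials $f_{st}$ come from Gribkoff et al. (2014), who build on Dalvi and Suciu (2012). Kazemi et al. (2016) derived the symmetric tractability of S4 from domain recursion. For unrestricted probabilities, NP-hardness of S4 can be read off from the chain completion problem of Yannakakis (1981).

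The closest work on attribute-based probabilities is by Friedman and Van den Broeck (2020). They show that unsafe queries are #P-hard for *fully expressive* embedding models, which can realize every table of probabilities. They regain tractability by dropping tuple independence. A kernel of fixed dimension is never fully expressive, and we determine when hardness persists nonetheless. Kenig and Suciu (2021) prove hardness using only the probabilities $0$, $1/2$ and $1$, but arranged in an arbitrary pattern.

On the positive side, lifted inference tolerates distinct soft evidence on a unary predicate (Bui et al., 2012), binary evidence of bounded Boolean rank (Van den Broeck and Darwiche, 2013), and asymmetric weights on a graph of bounded treewidth (Kůla et al., 2025). Permanents of bounded rank are also tractable (Barvinok, 1996). Corollary 5.1 shows that bounded real rank gives no such general guarantee for soft binary evidence. Our algorithm combines standard type counting with a dynamic program like that of Bui et al.

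Several proof ideas have precedents. Interpolation goes back to Valiant (1979). Separability is a functional analogue of the rank-one condition of Bulatov and Grohe (2005). Bläser and Jindal (2019) showed how to treat the basic symmetric functions of a list as independent variables. Curticapean, Limaye and Srinivasan (2022) used this, with an additive encoding related to that of Appendix A.2, to prove hardness of certain monomial symmetric polynomials. Lemma 7.2 is a modular version of this idea that keeps all numbers small. The qualitative independence of logarithms behind Lemma 7.3 is classical, and we prove the quantitative form that we need.

## 9 CONCLUSION

We classified all pairs of a Type-1 query and a rational kernel as PTIME or #P-hard, by a decidable condition on cross-ratios. One short number per individual is enough to make every intractable Type-1 query hard, while more special kernels admit new tractable queries. For S4, every non-constant kernel is hard. A classification over a single domain, which must account for determinantal kernels, remains open, as does one for arbitrary CNF sentences.

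## A APPENDIX

### A.1 PROOF OF LEMMA 7.3

**Choosing the attributes.** Write $\rho$ as a constant times a product of non-zero integer powers of distinct irreducible polynomials over $\mathbb Q$. Since $\rho$ is not separable, one factor $g$ involves both $a$ and $b$. For all but a constant number of integers $a$, the following hold:

- $F_{st}(a,0)\ne0$ on $A\times B$;
- $g(a,\cdot)$ is not constant;
- $g(a,\cdot)$ shares no root with another factor of $\rho$, since the resultants are non-zero.

For such $a$, every root of $g(a,\cdot)$ is a zero or pole of $\rho(a,\cdot)$.

For a fixed $z\in\mathbb C$, the polynomial $g(\cdot,z)$ is non-zero. Otherwise the coefficients of $g$, as a polynomial in $a$, would have a common factor in $\mathbb Q[b]$, contradicting irreducibility. So $g(a,z)=0$ for at most $\deg g$ values of $a$.

The functions $X_1,\dots,X_{i-1}$ have $O(i)$ zeros and poles. Hence we can choose $a_i=O(m)$ so that

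> $(\ast)$ $X_i$ has a zero or pole $z_i\in\mathbb C$ that is neither a zero nor a pole of any $X_j$ with $j<i$.

Each candidate is tested by polynomial gcds.

**Independence.** Let $\Pi(b)=\prod(b-z)$, taken over the distinct finite zeros and poles of all the $X_i$. Let $E=\deg\Pi=O(m)$ and $D=E^2+E$. Note that

$$\lambda_i'=\sum_z\frac{\operatorname{ord}_z(X_i)}{b-z}.$$

By $(\ast)$ these derivatives are linearly independent: in a non-trivial combination, the largest index $i$ that occurs leaves a pole at $z_i$.

Suppose that $\Phi=\sum_{i,j}c_{ij}\lambda_i\lambda_j$ is divisible by $b^{D+1}$, for a non-zero symmetric matrix $(c_{ij})$. Put

$$\Psi=\Pi\,\Phi'=\sum_i\phi_i\lambda_i,\qquad \phi_i=2\Pi\sum_jc_{ij}\lambda_j'.$$

The $\phi_i$ are polynomials of degree less than $E$, and they are not all zero. Let $i$ be the largest index with $\phi_i\ne0$. Analytic continuation along a loop around $z_i$ alone adds $2\pi\sqrt{-1}\,\operatorname{ord}_{z_i}(X_i)\,\phi_i\ne0$ to $\Psi$. So $\Psi$ is not a polynomial, and its $E$-th derivative is non-zero.

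Since $\phi_i^{(E)}=0$, Leibniz's rule gives

$$\Psi^{(E)}=\sum_i\sum_{k=1}^E\binom Ek\phi_i^{(E-k)}\lambda_i^{(k)}.$$

Here $\deg\phi_i^{(E-k)}\le k-1$, and $\lambda_i^{(k)}$ is a linear combination of the functions $(b-z)^{-k}$. Thus $\Pi^E\Psi^{(E)}$ is a non-zero polynomial of degree at most $E^2-1$. But it is divisible by $b^{D-E}=b^{E^2}$, a contradiction. ∎

### A.2 PROOF OF THEOREM 6.1

The constant case is the result cited in Section 6.1. We first prove hardness for the row kernel, and then transfer it to all non-constant kernels.

**Expansion over chains.** Let the atoms of row $i$ have odds $w_i$, and put $Z=\Pr(Q_{S4})\prod_i(1+w_i)^n$. By Lemma 7.1, we can evaluate $Z$ at all small integers.

Consider chains of subsets of $[n]$ that contain $\emptyset$ and $[n]$. The *gaps* of a chain are the differences between consecutive sizes. Its *sign* is $\prod(-1)^{g-1}$, taken over its gaps $g$.

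The ordered partitions of a $g$-element set satisfy $\sum(-1)^{g-\#\text{blocks}}=1$, because $\sum_j(1-e^x)^j=e^{-x}$. Apply this within each gap. It follows that the signs of all chains containing a given family of sets add up to $1$ if the family is a chain. The sum is empty otherwise. Grouping chains by their set of sizes $I$, where $\{0,n\}\subseteq I\subseteq\{0,\dots,n\}$, we get

$$Z=\sum_Ic_I\prod_iP_I(w_i),\qquad P_I(w)=\sum_{d\in I}w^d,\qquad c_I=n!\prod_{\text{gaps }g}\frac{(-1)^{g-1}}{g!}.\tag{6}$$

**Encoding a graph.** Let $G$ be a graph on $[k]$. Define

$$o_i=9\big((2k+1)i^2+i\big),\quad W=3k(o_k+4),\quad M=10W,\quad n=30W,\quad z_i=M+o_i.$$

For $0\le r\le8$, the number $z_i+z_j+r$ determines $r$, then $i+j$, then $i^2+j^2$. Hence it determines $\{i,j\}$.

Call $\{z_i,z_i+1,z_i+3,z_i+4\}$ the $i$-th *block*, and call $z_i$ and $z_i+4$ its *ends*. For $X\subseteq[k]$, let $I_X$ consist of:

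- $0$, $n$ and all ends;
- $z_i+1$ for $i\in X$;
- $z_i+3$ for $i\notin X$.

The gaps within a block are $(1,3)$ or $(3,1)$. So all $c_{I_X}$ equal one known non-zero number $c^*$.

**Confining $I$ to a window.** Let $I^\circ=I\setminus\{0,n\}$. Call $I$ *narrow* if $\sum_{d\in I^\circ}(d-M)^2\le W^2$. Every $I_X$ is narrow, and every narrow $I$ has $I^\circ\subseteq[9W,11W]$.

Narrowness is determined by the integer $T(I)=\sum_{d\in I}(d-M)^2$, which lies in $[0,n^2(n+1)]$. Writing $P=P_I$, we have

$$P(1+2\delta)-2P(1+\delta)+P(1)+(1-2M)\delta\big(P(1+\delta)-P(1)\big)+M^2\delta^2P(1)=\delta^2T(I)+O(\delta^3).$$

The $h$-th power of the left side is a combination of $O(h^2)$ monomials in $P(1)$, $P(1+\delta)$ and $P(1+2\delta)$, with coefficients in $\mathbb Z[\delta]$ that do not depend on $I$. Each monomial is obtained in (6) by appending $h$ rows with these odds.

Extracting the coefficient of $\delta^{2h}$, we can evaluate (6) with $c_I$ replaced by $c_IT(I)^h$. A Vandermonde system then separates the values of $T$. We can therefore evaluate (6) with the sum restricted to narrow $I$.

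**Testing independence.** For narrow $I$, put $Y=\sum_{d\in I^\circ}w^d$. Then

$$\log P_I\equiv Y-Y^2/2\pmod{w^{22W+1}}.$$

So the coefficients $\ell_j(I)$ of $\log P_I$ have the following meaning.

- For $j\in[9W,11W]$, the number $\chi_j=\ell_j(I)$ is the indicator of $j\in I$.
- For $j\in[18W,22W]$, the number $N_j=-2\ell_j(I)$ counts the ordered pairs in $I^\circ$ with sum $j$.

Define

$$L_1=\sum_{j\text{ an end}}(1-\chi_j)+\sum_{\substack{j\in[9W,11W]\\ j\text{ in no block}}}\chi_j,$$

$$L_2=\sum_{i=1}^k\big(N_{2z_i+4}-\chi_{z_i+1}-\chi_{z_i+3}-1\big)+\sum_{ij\in E(G)}N_{z_i+z_j+2},$$

and $L=(3k+1)L_1+L_2$. We always have $L_1\ge0$ and $L_2\ge-3k$, so $L_1>0$ implies $L>0$.

If $L_1=0$, then $I^\circ$ contains all ends and lies within the blocks. The uniqueness of sums gives

$$N_{2z_i+4}=2+2\chi_{z_i+1}\chi_{z_i+3},\qquad N_{z_i+z_j+2}=2\chi_{z_i+1}\chi_{z_j+1}\quad(i\ne j).$$

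In this case every summand of $L_2$ is non-negative. The $i$-th summand of the first sum vanishes exactly when $I$ contains one of $z_i+1$, $z_i+3$ but not both. Thus $L=0$ if and only if $I=I_X$ for an independent set $X$.

The statistic $L$ is an affine function of $\ell_1,\dots,\ell_{22W}$ with integer coefficients, and it takes integer values of polynomial magnitude. Apply Lemma 7.2 to the narrow sum, with $D=22W$ and $\varepsilon=1$, and use Chinese remaindering. This gives the moments of the linear part of $L$, and hence

$$\sum_{I\text{ narrow}}c_I\,L(I)^h$$

for polynomially many $h$. A Vandermonde system yields the sum of $c_I$ over the narrow $I$ with $L(I)=0$. That sum is $c^*$ times the number of independent sets of $G$. All oracle calls use small numbers.

**Other kernels.** The query is unchanged when rows and columns are exchanged, so we may assume that $p$ depends on $a$. Choose rational $a',a''\in U$ and $b^\circ\in V$ with $p(a',b^\circ)<p(a'',b^\circ)$. Give every column the attribute $b^\circ$.

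By Lemma 7.1, the reduction above needs only row probabilities $p_i$ that lie strictly between these two values. The function $p(\cdot,b^\circ)$ is Lipschitz on the segment from $a'$ to $a''$. So bisection finds, in time polynomial in $\beta$, a rational attribute that realizes $p_i$ to within $2^{-\beta}$.

These errors change $\Pr(Q_{S4})$ by at most $mn2^{-\beta}$. The exact value has a known denominator of polynomial length, namely the product of the $n$-th powers of the denominators of the $p_i$. For a large enough polynomial $\beta$, rounding recovers it. ∎
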